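# Staggered Randomized Preconditioners for Strong Constraint 4D-Var with a Worst-Case Optimal Number of Model Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized preconditioners for Strong Constraint 4D-Var (SC-4DVAR) are built from tangent linear and adjoint runs that span the whole assimilation window. For a window of $T$ model steps and $d$ degrees of freedom for signal, the known guarantees use on the order of $dT$ steps. We ask how many of these steps are needed. Let $d_t$ be the degrees of freedom for signal of the observations at step $t$, and let $W=\sum_t t\,d_t$. We construct a Gaussian sketch whose adjoint runs start at staggered times. With probability at least $0.9$, it gives condition number at most $2$ using $O(T+W)$ steps. There is no logarithmic factor, and the $d_t$ need not be known. For any prescribed nonincreasing bounds, at least one, on the tail sums of the $d_t$, this count is worst-case optimal up to a constant among randomized algorithms that access the model by one-step products. The same lower bound holds for solving a single Gauss-Newton system. For semi-discrete dissipative models in one, two and three space dimensions, the cost equals that of $O(1)$, $O(\log d)$ and $O(d^{1/3})$ full runs, up to factors that depend on the model and polylogarithmically on the signal-to-noise ratio. We count only model steps and assume exact arithmetic.

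## 1 Introduction

SC-4DVAR estimates the initial state of a dynamical system from a background estimate and from observations spread over a time window. Each Gauss-Newton (GN) iteration requires the solution of a large linear system, usually by the preconditioned conjugate gradient (PCG) method. A product with the system matrix takes one run of the tangent linear model (TLM) and one of the adjoint model (ADJ), and these runs dominate the cost.

Subrahmanya, Rao and Saibaba (2024) precondition this system with three randomized sketches: RandSVD, Nyström and SingleView. They compare the methods by the number of TLM and ADJ runs, and every run crosses the entire window. However, the matrix being sketched is a stack of blocks ordered in time, and an early block is much cheaper to reach than a late one. This suggests a question. *Must every column of the sketch cross the whole window, and if not, how many model steps does a good preconditioner require?* We show that the answer is governed by the times at which the observations deliver their information.

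**Contributions.** The results fall into three groups.

1. **Algorithms.** We propose a staggered sketch in which a few ADJ runs start late and many start early (Algorithm 1). It takes bounds on the time profile of the degrees of freedom for signal as input. An adaptive version finds such bounds by itself (Algorithm 2). Neither uses the TLM.

2. **Analysis.**
   - *Upper bounds.* With probability at least $0.9$, the adaptive method gives a bounded condition number from $O(T+W)$ steps, where $W=\sum_t t\,d_t\le dT$ (Theorems 1 and 2). The constant is independent of the state dimension, the number of observations and the size of the Hessian.
   - *Lower bounds.* For every nonincreasing profile bounded below by one, no algorithm based on one-step products does better by more than a constant in the worst case. This holds for building a preconditioner and for solving one GN system in the energy norm (Theorem 3).

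3. **Model problems.** We bound $W$ for semi-discrete dissipative models with arbitrary observation networks (Proposition 8). For a fully observed heat equation in two dimensions, a preconditioner of rank $d$ costs as much as $O(\log d)$ full runs.

The constants in the upper bounds are large and have not been optimized. We report no numerical experiments.

**Literature review.** Limited memory preconditioners for 4D-Var are studied by Tshimanga et al. (2008), and randomized ones by Daužickaitė et al. (2021, 2026). For general regularized systems, sketches with $O(1+d)$ columns give a bounded condition number, and the size can be found by doubling (Lacotte and Pilanci 2020; Frangella et al. 2023). In SC-4DVAR these results amount to $O((1+d)T)$ steps. The quantities $d_t$ come from the influence matrix diagnostics of Cardinali et al. (2004).

The closest earlier technique is row sampling by ridge leverage scores (Alaoui and Mahoney 2015; Cohen et al. 2017). An observation at step $t$ costs $t$ ADJ steps. So if the scores of all individual observations are supplied, row sampling uses $O(W\log(2+d))$ steps in expectation. We have not seen this consequence stated, but we regard it as the bound to beat. Theorem 2 removes both the logarithm and the need for the scores. Standard matrix concentration does not suffice for this, since even the sharp inequalities of Bandeira et al. (2023) contain a logarithm of the dimension.

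Taking many cheap samples and few expensive ones is the principle of multilevel Monte Carlo (Giles 2008). Randomly truncated adjoint runs are used for gradients by Tallec and Ollivier (2017). Lemma 5 is a one-sided estimate of the inversion bias studied by Dereziński et al. (2021), and we iterate it in the spirit of the online barrier argument of Cohen et al. (2016). Our lower bounds use the hidden random matrix method (Braverman et al. 2020; Dereziński et al. 2026). Those papers count products with the whole matrix, whereas we need a bound for each factor.

## 2 Background

### 2.1 The Gauss-Newton system

We consider one GN iteration. Let $\Gamma\in\mathbb R^{n\times n}$ be the background covariance. For $1\le t\le T$, let $M_t$ be the TLM of the single step from $t-1$ to $t$. Let $C_t=R_t^{-1/2}O_t$ be the linearized observation operator scaled by the observation error covariance, with $C_t=0$ if nothing is observed. Define

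$$A_t=C_tM_t\cdots M_1\Gamma^{1/2},\qquad H_t=A_t^\top A_t,\qquad H=\sum_{t=1}^T H_t,\qquad B=I+H .$$

After first-level preconditioning, the GN system is $Bx=b$. For a set $\mathcal I$ of steps, $A_{\mathcal I}$ is the stack of the $A_t$ with $t\in\mathcal I$, and $H_{\mathcal I}=A_{\mathcal I}^\top A_{\mathcal I}$. We write $A$ for the full stack and $H_{\ge t}=\sum_{s\ge t}H_s$.

### 2.2 Cost in model steps

A *model step* is one product with some $M_t$ or $M_t^\top$. All other operations are free, including products with $\Gamma^{1/2}$ and $C_t$. A product with $B$ costs $2T$ steps.

A product $A_{\mathcal I}^\top\psi$ costs only $\max\mathcal I$ steps. To compute it, start from $z=0$ and apply

$$z\leftarrow M_t^\top\big(z+\mathbf 1_{\{t\in\mathcal I\}}C_t^\top\psi_t\big),\qquad t=\max\mathcal I,\dots,1,$$

and then multiply by $\Gamma^{1/2}$.

### 2.3 Degrees of freedom for signal

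Define

$$d_t=\operatorname{tr}(H_tB^{-1}),\qquad D_t=\sum_{s\ge t}d_s,\qquad W=\sum_{t=1}^T t\,d_t=\sum_{t=1}^T D_t .$$

The total $d=D_1=\operatorname{tr}(HB^{-1})$ is also called the effective dimension. We call $(D_t)$ the *profile*. The ratio $W/d$ is the mean step at which information arrives.

## 3 Methodology

All random test matrices are standard Gaussian and are drawn independently.

### 3.1 Staggered sketching

Suppose bounds $\beta_t\ge D_t$ are available. We group the steps by the size of $\beta_t$ and sketch each group separately. Later groups receive geometrically fewer columns.

**Algorithm 1 (Staggered sketch).** *Input:* $\beta_1\ge\dots\ge\beta_T\ge1$ and an integer oversampling factor $p$.

1. For $k\ge1$, set $\mathcal I_k=\{t:2^{k-1}\le\beta_t<2^k\}$ and $\ell_k=p\,2^k$.
2. For each nonempty $\mathcal I_k$, draw $\Psi_k$ with $\ell_k$ columns and compute $Y_k=\ell_k^{-1/2}A_{\mathcal I_k}^\top\Psi_k$. All of these runs can proceed in parallel.
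3. Return $\widehat H=\sum_kY_kY_k^\top$.

The preconditioner $I+\widehat H$ is inverted with the Woodbury identity.

### 3.2 Adaptive sketching

When no bounds are known, a pilot computation passes through windows of doubling length. In each window it measures how much the observations add to what has already been sketched.

Let $J=\lceil\log_2T\rceil$, $t_{-1}=0$ and $t_g=\min\{2^g,T\}$ for $0\le g\le J$. Let $A_{(g)}$ and $H_{(g)}$ correspond to the window $t_{g-1}<t\le t_g$.

**Algorithm 2 (Adaptive staggered sketch).** *Input:* an oversampling factor $p$. Set $P_{-1}=I$.

1. For $g=0,\dots,J$:
   - (a) Set $\ell=f_g:=8(J-g+1)^2$.
   - (b) Draw $\Psi$ with $\ell$ columns and compute $Y=A_{(g)}^\top\Psi$. If $\lambda_{\min}(Y^\top P_{g-1}^{-1}Y)\ge\ell$, double $\ell$ and repeat (b).
   - (c) Set $L_g=204\,\ell$. Draw a new $\Psi$ with $L_g$ columns, compute $Y=A_{(g)}^\top\Psi$, and set $P_g=P_{g-1}+YY^\top/L_g$.
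2. Run Algorithm 1 with $\beta_t=\sum_{g:\,t_g\ge t}L_g$.

### 3.3 Comparison of computational costs

The table lists the number of model steps. The depth is the number of steps that must be taken in sequence when enough processors are available.

| Method | TLM steps | ADJ steps | Depth |
|---|---|---|---|
| RandSVD, Nyström ($\ell$ columns) | $\ell T$ | $\ell T$ | $2T$ |
| SingleView ($\ell_1,\ell_2$ columns) | $\ell_1T$ | $\ell_2T$ | $T$ |
| Algorithm 1 | $0$ | at most $4p\sum_t\beta_t$ | $T$ |

## 4 Analysis of the sketching methods

We fix notation in Section 4.1 and state the results in Section 4.2. The upper bounds are proved in Sections 4.3 and 4.4, and the lower bounds in Section 4.5.

### 4.1 Setup for the analysis

We write $\|\cdot\|$ for the 2-norm, $\|x\|_B=(x^\top Bx)^{1/2}$ for the energy norm, and $\preceq$ for the Loewner order. The letter $C$ without a subscript denotes an absolute constant. For $K\succeq0$, let

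$$\phi(K)=\sum_j\min\{1,\lambda_j(K)\}.$$

This function is monotone in $K$, and

$$\tfrac12\phi(K)\le\operatorname{tr}\big(K(I+K)^{-1}\big)\le\phi(K).\tag{1}$$

Since $B\succeq I+H_{\ge t}$, it follows that

$$D_t\le\phi(H_{\ge t})\le\operatorname{rank}H_{\ge t}.\tag{2}$$

We use three standard facts. Here $G$ is an $\ell\times r$ standard Gaussian matrix, $z$ is a standard Gaussian vector, and $u>0$.

- **(F1)** With probability at least $1-2e^{-u^2/2}$, every unit vector $x$ satisfies $|\|Gx\|-\sqrt\ell\,|\le\sqrt r+u$ (Davidson and Szarek 2001, Theorem II.13).
- **(F2)** For fixed $S$, we have $\|GS\|\le\|S\|_F+(\sqrt\ell+u)\|S\|$ with probability at least $1-e^{-u^2/2}$ (Halko et al. 2011, Propositions 10.1 and 10.3).
- **(F3)** If $0\preceq K\preceq I$, then $|z^\top Kz-\operatorname{tr}K|\le2\sqrt{u\operatorname{tr}K}+2u$ with probability at least $1-2e^{-u}$ (Laurent and Massart 2000, Lemma 1).

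### 4.2 Summary of main results

**Theorem 1 (Staggered sketch).** *Let $\varepsilon,\delta\in(0,1)$, and let $p\ge C\max\{\varepsilon^{-4}\log^2(2/\varepsilon),\ \log^2(2/\delta)\}$. Algorithm 1 uses at most $4p\sum_t\beta_t$ model steps, and $\operatorname{rank}\widehat H\le4p\beta_1$. If $\beta_t\ge D_t$ for all $t$, then with probability at least $1-\delta$,*

$$(1-\varepsilon)B\preceq I+\widehat H\preceq(1+\varepsilon)B.\tag{3}$$

*Proof.* See Section 4.4.

**Theorem 2 (Adaptive sketch).** *Choose $p$ as in Theorem 1 with $\delta=0.05$. For every instance, with probability at least $0.9$, Algorithm 2 uses at most $Cp(T+W)$ model steps and its output satisfies (3).*

*Proof.* See Section 4.4.

With $\varepsilon=1/3$, the preconditioned system has condition number at most $2$. PCG then reaches relative energy error $\tau\in(0,1)$ in $O(\log(2/\tau))$ iterations. The GN system is therefore solved with

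$$O\big(W+T\log(2/\tau)\big)$$

model steps in total, with probability at least $0.9$.

The output can also be compressed. Discarding the eigenvalues of $\widehat H$ that are at most $2\varepsilon$ preserves (3) with $3\varepsilon$ in place of $\varepsilon$. By (3), the remaining rank is at most the number of eigenvalues of $H$ above $\varepsilon/2$, which is at most $3d/\varepsilon$.

The lower bound allows any randomized algorithm that knows $\Gamma$ and the $C_t$ and chooses its model steps adaptively.

**Theorem 3 (Lower bounds).** *Let $\beta_1\ge\dots\ge\beta_T\ge1$. For each task below there is a random instance with $D_t\le\beta_t$ for all $t$ and with the following property. Every algorithm that succeeds on it with probability at least $3/4$ uses at least $\frac14\sum_t\beta_t$ model steps in expectation.*

1. *Given $\kappa\ge1$, return a positive definite $P$ such that $P^{-1/2}BP^{-1/2}$ has condition number at most $\kappa$. The instance has $\|M_t\|\le1$ and $\|H\|=\kappa$.*
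2. *Given $b$, return $x$ with $\|x-B^{-1}b\|_B\le\frac12\|B^{-1}b\|_B$. Here no bound is imposed on $\|M_t\|$ or $\|H\|$.*

*Proof.* See Section 4.5.

Thus, over the instances with $D_t\le\beta_t$, the worst-case cost of the second task, and of the first for $\kappa\ge2$, is of order $\sum_t\beta_t$. Algorithm 2 attains this order without being told $\beta$. In particular, for profiles with $\beta_{\lceil T/2\rceil}$ comparable to $\beta_1$, full-window sketches are already optimal. The theorem does not exclude cheaper methods for models with additional known structure.

### 4.3 Structural analysis

Algorithm 1 has up to $1+\log_2\beta_1$ groups, and adding their errors by the triangle inequality would lose this factor. The next lemma is deterministic. It shows that the errors do not accumulate if they are carried by successive layers of a chain of subspaces.

**Lemma 4.** *Let $\Sigma_k\succeq0$ and $Z_k$, $k\ge1$, be matrices with $n$ rows, only finitely many nonzero, with $\sum_k\Sigma_k\preceq I$. Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be subspaces of $\mathbb R^n$ with orthogonal projectors $\Pi_k$. Suppose that, for some $\eta\in(0,1]$, some integer $m\ge1$ and all $k$:*

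- *(a) $\|\Sigma_k^{1/2}(I-\Pi_j)\|\le\eta\,2^{-(j-k)/4}$ for $j\ge k$;*
- *(b) the range of $Z_k$ lies in $\mathcal F_{k+m}$;*
- *(c) $\big|\|Z_k^\top x\|-\|\Sigma_k^{1/2}x\|\big|\le3\eta\|\Sigma_k^{1/2}x\|$ for $x\in\mathcal F_k$;*
- *(d) $\|Z_k^\top(I-\Pi_k)\|\le3\eta$.*

*Then $\|\sum_k(Z_kZ_k^\top-\Sigma_k)\|\le\zeta(2+\zeta)$, where $\zeta=34\eta\sqrt m$.*

*Proof.* Fix a unit vector $v$ and put $v_j=(\Pi_{j+1}-\Pi_j)v$, so that $\sum_j\|v_j\|^2\le1$. Define three sequences by

$$a_k=\|\Sigma_k^{1/2}v\|,\qquad a_k'=\|\Sigma_k^{1/2}\Pi_kv\|,\qquad\hat a_k=\|Z_k^\top v\|.$$

Their norms below are $\ell^2$ norms. Note that $\|a\|\le1$.

By (a), $\Sigma_k^{1/2}(I-\Pi_k)v=\sum_{j\ge k}\Sigma_k^{1/2}v_j$, and

$$|a_k-a_k'|\le\eta\sum_{j\ge k}2^{-(j-k)/4}\|v_j\| .$$

Young's convolution inequality gives $\|a-a'\|\le\eta/(1-2^{-1/4})\le7\eta$. In particular, $\|a'\|\le8$.

By (b), $Z_k^\top v=Z_k^\top\Pi_kv+Z_k^\top(\Pi_{k+m}-\Pi_k)v$. Applying (c) to the first term and (d) to the second gives

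$$|\hat a_k-a_k'|\le3\eta a_k'+3\eta\|(\Pi_{k+m}-\Pi_k)v\| .$$

Each $v_j$ occurs in at most $m$ of the vectors $(\Pi_{k+m}-\Pi_k)v$. Hence $\|\hat a-a'\|\le24\eta+3\eta\sqrt m$, and so $\|\hat a-a\|\le\zeta$. Finally,

$$\Big|v^\top\sum_k(Z_kZ_k^\top-\Sigma_k)v\Big|=\big|\|\hat a\|^2-\|a\|^2\big|\le\zeta(2+\zeta).\qquad\square$$

### 4.4 Probabilistic analysis

*Proof of Theorem 1.* Step $t$ is executed $\ell_k$ times for every $k$ with $\max\mathcal I_k\ge t$. Such a $k$ satisfies $2^{k-1}\le\beta_t$, so step $t$ is executed at most $4p\beta_t$ times. Summing over $t$ bounds the cost, and the case $t=1$ bounds the rank.

Put $\Sigma_k=B^{-1/2}H_{\mathcal I_k}B^{-1/2}$ and $Z_k=B^{-1/2}Y_k$, both zero if $\mathcal I_k$ is empty. Then $\sum_k\Sigma_k\preceq I$. For nonempty $\mathcal I_k$ we have $\operatorname{tr}\Sigma_k\le D_{\min\mathcal I_k}<2^k$. The $Z_k$ are independent, and $Z_k^\top$ has the law of $\ell_k^{-1/2}G\Sigma_k^{1/2}$.

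Let $\eta=p^{-1/4}$ and $m=\lceil\frac12\log_2p\rceil\ge1$. Define $\mathcal F_k$ as the span of

- the columns of $Z_i$ for $i\le k-m$, and
- the leading $\lfloor\sqrt p\,2^{(i+k)/2}\rfloor$ eigenvectors of $\Sigma_i$ for $i\le k$, or all $n$ of them if this number exceeds $n$.

These spaces are nested and satisfy (b). The $r$th eigenvalue of $\Sigma_k$ is at most $2^k/r$. For $j\ge k$ this gives $\|\Sigma_k^{1/2}(I-\Pi_j)\|^2\le p^{-1/2}2^{-(j-k)/2}$, which is (a). Moreover, $\mathcal F_k$ is independent of $Z_k$, and

$$\dim\mathcal F_k\le p\,2^{k-m+1}+\frac{\sqrt p\,2^k}{1-2^{-1/2}}\le6\eta^2\ell_k .$$

Condition on $\mathcal F_k$ and set $u=\frac12\eta\sqrt{\ell_k}$. Fact (F1), applied on the subspace $\Sigma_k^{1/2}\mathcal F_k$, gives (c), because $\sqrt6+\frac12<3$. Next apply (F2) to $S=\Sigma_k^{1/2}(I-\Pi_k)$, which has $\|S\|\le\eta$ and $\|S\|_F^2\le2^k=\eta^4\ell_k$. This gives (d).

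The total failure probability is at most

$$3\sum_{k\ge1}\exp(-\sqrt p\,2^k/8)\le\frac{3}{e^{\sqrt p/4}-1}\le\delta .$$

Otherwise, Lemma 4 yields $\|B^{-1/2}(\widehat H-H)B^{-1/2}\|=O(p^{-1/4}\sqrt{\log p})$. This is at most $\varepsilon$ for the stated $p$, which proves (3). $\square$

The pilot matrices $P_g$ need not be good preconditioners. It will be enough to control their inverses in expectation. The next lemma does this without any loss in the matrix $Q$, so it can be iterated.

**Lemma 5.** *Let $Q\succ0$, and let $\Psi$ have $L\ge2\phi(FQ^{-1}F^\top)+4$ columns. Then*

$$\mathbb E\big(Q+F^\top\Psi\Psi^\top F/L\big)^{-1}\preceq\big(Q+F^\top F/2\big)^{-1}.$$

*Proof.* After a congruence, we may take $Q=I$ and $F^\top F=\operatorname{diag}(\sigma_j)$. The rows of $F^\top\Psi$ are then $\sqrt{\sigma_j}\,z_j^\top$, with independent standard Gaussian vectors $z_j\in\mathbb R^L$. By invariance under $z_j\mapsto-z_j$, the expectation is diagonal. By the Schur complement formula, the $i$th diagonal entry of the inverse is $1/(1+\sigma_iq)$, where

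$$q=z_i^\top N^{-1}z_i,\qquad N=LI+\sum_{j\ne i}\sigma_jz_jz_j^\top .$$

Let $r$ be the number of indices $j\ne i$ with $\sigma_j\ge1$, and let $s$ be the sum of the remaining $\sigma_j$ with $j\neq i$. Then $2(r+s)+4\le L$. Let $y$ be the projection of $z_i$ onto the orthogonal complement of the corresponding $r$ vectors $z_j$. By Cauchy-Schwarz, $\|y\|^4=(y^\top z_i)^2\le q\,y^\top Ny$. Averaging first over the remaining $z_j$ gives

$$\mathbb E\,q^{-1}\le(L+s)\,\mathbb E\|y\|^{-2}=\frac{L+s}{L-r-2}\le2 .$$

The function $w\mapsto w/(w+\sigma_i)$ is concave and nondecreasing. Jensen's inequality with $w=q^{-1}$ therefore bounds the expected entry by $1/(1+\sigma_i/2)$. $\square$

**Lemma 6.** *Condition on $P_{g-1}$. Let $\phi_g=\phi(A_{(g)}P_{g-1}^{-1}A_{(g)}^\top)$, and let $\ell$ be the final size in step (b) of Algorithm 2. Then*

$$\mathbb P(100\,\ell\le\phi_g)\le4e^{-f_g},\qquad\mathbb E\,\ell\le2f_g+16\phi_g .$$

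*Proof.* Write $K=A_{(g)}P_{g-1}^{-1}A_{(g)}^\top$. A trial of size $\ell$ ends the loop when $\lambda_{\min}(\Psi^\top K\Psi)<\ell$.

Suppose $100\ell\le\phi_g$. Let $K'\preceq K$ be obtained by capping the eigenvalues at one, so that $\operatorname{tr}K'=\phi_g$. Apply (F3) with $u=4\ell$ on a $\frac14$-net of the unit sphere of $\mathbb R^\ell$ with at most $9^\ell$ points. With probability at least $1-2e^{-\ell}$,

$$\|\Psi^\top K'\Psi-\phi_gI\|\le8\sqrt{\phi_g\ell}+16\ell\le0.96\,\phi_g .$$

In that case $\lambda_{\min}(\Psi^\top K\Psi)\ge4\ell$, and the loop continues. Summing over $\ell=f_g,2f_g,\dots$ proves the first claim.

Now suppose $\ell\ge4\phi_g$. Fewer than $\ell$ eigenvalues of $K$ are at least one. Choose a unit vector $x$ such that $\Psi x$ is orthogonal to their eigenvectors, using only the components of $\Psi$ along those eigenvectors. Then $\mathbb E\,x^\top\Psi^\top K\Psi x\le\phi_g\le\ell/4$, so the loop continues with probability at most $\frac14$. The first size in the doubling sequence that is at least $4\phi_g$ is at most $f_g+8\phi_g$. Hence $\mathbb E\,\ell\le(f_g+8\phi_g)\sum_{j\ge0}2^j4^{-j}$. $\square$

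*Proof of Theorem 2.* Define

$$B_g=I+\sum_{h\le g}H_{(h)},\qquad\tau_g=\operatorname{tr}(H_{(g)}B_g^{-1}),\qquad\widetilde B_g=P_{g-1}+H_{(g)} .$$

Let $\mathcal G_g$ be the event that, in every window $h\le g$, step (b) ends with $100\ell>\phi_h$. On this event $L_h\ge2\phi_h+4$ for $h\le g$. By Lemma 6, $\mathbb P(\mathcal G_J)\ge1-4\sum_{j\ge1}e^{-8j^2}\ge0.995$.

*Part 1: cost.* Let $N\succeq0$ be deterministic. Lemma 5 with $Q=P_{g-1}+N$, together with the monotonicity of $\phi$, gives

$$\mathbb E\big[\mathbf 1_{\mathcal G_g}(P_g+N)^{-1}\big]\preceq\mathbb E\big[\mathbf 1_{\mathcal G_{g-1}}(P_{g-1}+\tfrac12H_{(g)}+N)^{-1}\big],$$

where $\mathcal G_{-1}$ is the sure event. Iterating back to $P_{-1}=I$ yields

$$\mathbb E\big[\mathbf 1_{\mathcal G_{g-1}}\widetilde B_g^{-1}\big]\preceq\Big(I+\tfrac12\sum_{h<g}H_{(h)}+H_{(g)}\Big)^{-1}\preceq2B_g^{-1}.$$

By (1), $\phi_g\le2\operatorname{tr}(H_{(g)}\widetilde B_g^{-1})$. Therefore $\mathbb E[\mathbf 1_{\mathcal G_{g-1}}\phi_g]\le4\tau_g$.

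Next, with $B_{-1}=I$,

$$\tau_g=n-\operatorname{tr}(B_{g-1}B_g^{-1})\le n-\operatorname{tr}(B_{g-1}B^{-1})=D_{t_{g-1}+1}.$$

For $g\ge1$, window $g-1$ contains at least $t_g/4$ steps, and $D_t\ge\tau_g$ on each of them. Also $t_0\tau_0\le D_1$. Thus $\sum_gt_g\tau_g\le5W$. In addition,

$$\sum_gt_gf_g\le16T\sum_{j\ge0}(j+1)^22^{-j}=192T .$$

Lemma 6 now gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G_J}\sum_gt_gL_g\Big]\le204\,(384T+320W).$$

The pilot uses at most $2\sum_gt_gL_g$ steps, and $\sum_t\beta_t=\sum_gt_gL_g$. By Markov's inequality and Theorem 1, the probability that $\mathcal G_J$ holds and the total cost exceeds $Cp(T+W)$ is at most $0.04$.

*Part 2: validity of the bounds $\beta_t$.* Fix $g$ with $\tau_g>0$, and put $\Phi=B_g^{-1}H_{(g)}B_g^{-1}$. By Cauchy-Schwarz and (1),

$$\tau_g^2\le\operatorname{tr}(H_{(g)}\widetilde B_g^{-1})\operatorname{tr}(\Phi\widetilde B_g)\le\phi_g\operatorname{tr}(\Phi\widetilde B_g).$$

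Since $\operatorname{tr}(\Phi B_g)=\tau_g$, we have $\operatorname{tr}(\Phi\widetilde B_g)=\tau_g+\sum_{h<g}\xi_h$, where

$$\xi_h=\operatorname{tr}\big(\Phi(P_h-P_{h-1}-H_{(h)})\big).$$

Step (c) uses a new test matrix, so the $\xi_h$ are martingale differences. Their conditional variances are at most $2(\operatorname{tr}\Phi H_{(h)})^2/L_h$. Moreover, $L_h\ge204f_g$ for $h<g$, and $\sum_{h<g}\operatorname{tr}\Phi H_{(h)}\le\tau_g$. Chebyshev's inequality gives

$$\mathbb P\Big(\sum_{h<g}\xi_h>\tau_g\Big)\le\frac1{102f_g}.$$

These probabilities sum to less than $0.005$. Outside these events, and on $\mathcal G_J$, every $g$ satisfies

$$\operatorname{tr}(H_{(g)}B^{-1})\le\tau_g\le2\phi_g\le L_g .$$

Hence $\beta_t\ge D_t$ for all $t$. Algorithm 1 uses independent test matrices, so (3) then fails with probability at most $0.05$. The four failure probabilities sum to at most $0.1$. $\square$

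### 4.5 Lower bounds

We use two standard consequences of orthogonal invariance. Both follow by induction on the number of products.

- After $q$ adaptive products with a Haar orthogonal matrix $U$ or its transpose, the replies determine $U$ on a subspace $\mathcal S$ with $\dim\mathcal S\le q$. Conditionally on the replies, $U$ is a uniformly random isometry from $\mathcal S^\perp$ onto $(U\mathcal S)^\perp$.
- After adaptive products $Gv$ and $G^\top w$ with a Gaussian matrix $G$, the block of $G$ orthogonal to all the vectors $v$ and $w$ used is conditionally standard Gaussian.

**Lemma 7.** *Let $G\in\mathbb R^{r\times(r+1)}$ be standard Gaussian and let $\delta>0$. If an algorithm makes fewer than $r$ products with $G$ or $G^\top$ and returns $y$, then*

$$\mathbb P\big(\|Gy\|<\delta^r\|G\|^{1-r}\|y\|\big)\le r\delta .$$

*Proof.* Treat $Gy$ as one more product, and orthonormalize the vectors multiplied by $G$ to obtain $v_1,\dots,v_s$, with $s\le r$. At most $r-1$ products precede $Gv_i$. So some unit vector $w\in\mathbb R^r$ is orthogonal to $Gv_1,\dots,Gv_{i-1}$ and to all vectors multiplied by $G^\top$ so far. Conditionally, $w^\top Gv_i$ is standard normal. Hence $Gv_i$ lies within $\delta$ of the span of its predecessors with probability at most $\delta$.

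If this never happens, then $\delta\le\|G\|$, and the singular values of $G[v_1,\dots,v_s]$ have product at least $\delta^s$. The smallest is then at least $\delta(\delta/\|G\|)^{r-1}$. Since $y$ lies in the span of the $v_i$, the claim follows. $\square$

*Proof of Theorem 3.* Set $r_t=\lfloor\beta_t\rfloor\ge\beta_t/2$, $r_{T+1}=0$ and $\Gamma=I$. In both constructions $C_t$ has $r_t-r_{t+1}$ rows, so $D_t\le r_t$ by (2). Let $q_t$ be the number of products with $M_t$ or $M_t^\top$. It suffices to prove $\mathbb P(q_t\ge r_t)\ge\frac12$ for each $t$.

Fix $t$ and write $S=M_{t-1}\cdots M_1$. We condition on the algorithm's random seed and reveal every $M_s$ with $s\ne t$.

*Part 1.* Let $n=2r_1$, and let $E_s$ be the span of the first $2r_s$ coordinates. Let $M_s=U_s\oplus0$, with independent Haar orthogonal matrices $U_s$ on $E_s$. Let $C_s/\sqrt\kappa$ select half of the coordinates of $E_s$ that are not in $E_{s+1}$. Define backward in time

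$$\Pi_T=C_T^\top C_T/\kappa,\qquad\Pi_s=C_s^\top C_s/\kappa+M_{s+1}^\top\Pi_{s+1}M_{s+1}.$$

The two terms have orthogonal ranges. By induction, $\Pi_s$ is an orthogonal projector of rank $r_s$ with range in $E_s$. Since $H=\kappa M_1^\top\Pi_1M_1$, we have $\|H\|=\kappa$.

For a unit vector $w\in E_t$, put $z=S^\top M_t^\top w$. This is a unit vector, and its state at step $t$ is $w$. Its state at any step $s<t$ lies in $E_{s+1}$ and is not observed. Therefore

$$z^\top Bz=1+\kappa\|\Pi_tw\|^2 .$$

Suppose the algorithm stops with $q_t<r_t$, and let $\mathcal S$ be the subspace on which $U_t$ is known. The range of $\Pi_t$ and its orthogonal complement in $E_t$ both have dimension $r_t>\dim\mathcal S$. They therefore contain unit vectors $w$ and $w'$, respectively, that are orthogonal to $U_t\mathcal S$.

Conditionally on the replies, $P$ is fixed and the corresponding vectors $z,z'$ are exchangeable. So $z^\top Pz\le z'^\top Pz'$ with conditional probability at least $\frac12$. In that case the condition number is at least

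$$\frac{z^\top Bz}{z^\top Pz}\cdot\frac{z'^\top Pz'}{z'^\top Bz'}\ge1+\kappa ,$$

and the algorithm fails. Hence $\frac12\mathbb P(q_t<r_t)\le\frac14$.

*Part 2.* Let $n=r_1+1$ and $b=e_1$, and let the $M_s$ be independent standard Gaussian matrices. Let $C_s/\sqrt\rho$ select the first $r_s-r_{s+1}$ coordinates, and write $A=\sqrt\rho\,A_0$. The matrix $A_0$ has full row rank $r_1$ when the $M_s$ are suitable permutations, and hence almost surely. Its unit null vector $u$ has $u_1\ne0$ almost surely, by the rotational invariance of $M_1$.

Let $x_*=B^{-1}b$, so that $\|x_*\|_B^2=b^\top B^{-1}b\ge u_1^2$. A successful output $x$ satisfies

$$\|x\|\ge b^\top x\ge\tfrac12\|x_*\|_B^2,\qquad\|Ax\|\le\tfrac32\|x_*\|_B .$$

Thus $\|A_0x\|/\|x\|\le3/(\sqrt\rho\,|u_1|)$. For one choice of sign, $\bar x=\pm x/\|x\|$ then satisfies

$$\|\bar x-u\|\le\Delta:=\frac5{\sqrt\rho\,|u_1|\,\sigma_{r_1}(A_0)} .$$

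Let $X$ be an orthonormal basis of $S\ker A_{\{1,\dots,t-1\}}$, which has dimension $r_t+1$. Let $N$ be an orthonormal basis of the row space of the stack of $C_t,\ C_{t+1}M_{t+1},\ \dots,\ C_TM_T\cdots M_{t+1}$, which has dimension $r_t$. Neither depends on $M_t$. So $G=N^\top M_tX$ is standard Gaussian and independent of $M_t-NGX^\top$, which we also reveal. Each product with $M_t$ or $M_t^\top$ can now be simulated by one product with $G$ or $G^\top$.

The vector $y_*=X^\top Su$ is nonzero, and $Gy_*=0$. On success, $y=X^\top S\bar x$ satisfies

$$\|Gy\|\le\|G\|\|S\|\Delta,\qquad\|y\|\ge\|y_*\|-\|S\|\Delta .$$

The algorithm can compute $y$ up to sign. The variable $\Delta$ does not depend on the algorithm, and it tends to zero almost surely as $\rho\to\infty$.

Set $\delta=1/(8r_t)$. We can choose one $\rho$, valid for all $t$, such that outside an event of probability $\frac18$, success implies $\|Gy\|<\delta^{r_t}\|G\|^{1-r_t}\|y\|$. Apply Lemma 7 to the algorithm stopped before its $r_t$th product with $M_t$ or $M_t^\top$. It gives

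$$\mathbb P(\text{success and }q_t<r_t)\le\tfrac18+\tfrac18 .$$

Hence $\mathbb P(q_t\ge r_t)\ge\frac12$. $\square$

## 5 Model problems

By Theorem 2, the preconditioner costs as much as $O(1+W/T)$ full runs. We now estimate $W/T$ when the dynamics are dissipative. The step length is $\Delta t$, the window length is $\Theta=T\Delta t$, and $\alpha\in\{1,2,3\}$ is the space dimension.

### 5.1 Application 1: Dissipative models

Suppose that $M_t$ is the exact propagator over step $t$ of

$$\dot v=(-\nu\mathcal L+K(\theta))v,$$

where $\nu>0$, $\mathcal L$ is symmetric and $K$ is continuous. Assume that there are $c_0>0$ and $\gamma\ge0$ such that the eigenvalues $\mu_1\le\mu_2\le\cdots$ of $\mathcal L$ and all vectors $v$ satisfy

$$\mu_j\ge c_0j^{2/\alpha},\qquad v^\top K(\theta)v\le\tfrac\nu2v^\top\mathcal Lv+\gamma\|v\|^2.\tag{4}$$

**Proposition 8.** *Assume (4), let $\Gamma$ and the $C_t$ be arbitrary, and define*

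$$\Lambda=\max\Big\{e,\ e^{2\gamma\Theta}\|\Gamma\|\sum_t\|C_t\|^2\Big\},\qquad q=4\Big(\frac{3\log\Lambda}{\nu c_0\Theta}\Big)^{\alpha/2}.$$

*Then $D_t\le\min\{d,\ q(T/t)^{\alpha/2}\}$, and*

$$\frac WT\le\begin{cases}2q,&\alpha=1,\\ q\,\big(1+\log\max\{1,d/q\}\big),&\alpha=2,\\ 3q^{2/3}d^{1/3},&\alpha=3.\end{cases}$$

*Proof.* We use the volume estimate of Constantin et al. (1985). Let $V(\theta)$ have $k$ linearly independent solutions as columns, and let $\Pi$ project onto its range. By (4) and Ky Fan's inequality,

$$\frac{d}{d\theta}\log\det(V^\top V)=2\operatorname{tr}\big(\Pi(-\nu\mathcal L+K)\big)\le2\gamma k-\nu\sum_{j\le k}\mu_j\le2\gamma k-\tfrac13\nu c_0k^{1+2/\alpha}.$$

Start from the leading $k$ right singular vectors of $M_t\cdots M_1$, and put $a=\nu c_0t\Delta t/3$. This gives

$$\sigma_k(M_t\cdots M_1)^2\le\exp(2\gamma t\Delta t-ak^{2/\alpha}).$$

Each later step has norm at most $e^{\gamma\Delta t}$, so $\lambda_k(H_{\ge t})\le\Lambda\exp(-ak^{2/\alpha})$. By (2) and $\log\Lambda\ge1$,

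$$D_t\le\int_0^\infty\min\{1,\Lambda e^{-ax^{2/\alpha}}\}\,dx\le\Big(\frac{\log\Lambda}a\Big)^{\alpha/2}\int_0^\infty e^{1-y^{2/\alpha}}dy\le q(T/t)^{\alpha/2}.$$

Finally, $W/T\le\int_0^1\min\{d,qs^{-\alpha/2}\}\,ds$, and integration gives the three cases. $\square$

The central difference Burgers and barotropic vorticity equations used by Subrahmanya et al. (2024) satisfy (4) in semi-discrete form, with $\mathcal L$ the discrete negative Laplacian. Their linearized terms obey $v^\top Kv\le c\|v\|(\|v\|+\|\mathcal L^{1/2}v\|)$, so one can take $\gamma=c+c^2/(2\nu)$. The constant $c$ is independent of the mesh when the fields along the trajectory and their first difference quotients are uniformly bounded.

The proposition gives a saving when $d\gg q$. This requires early observations and a window long enough for diffusion to act. The vorticity experiment in that paper has $\nu\Theta\approx5\times10^{-5}$, and the proposition predicts no saving there.

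### 5.2 Application 2: The heat equation

This example shows that the three growth rates in $d$ occur. Let $K=0$, and let $\mathcal L$ be the finite difference Dirichlet negative Laplacian on the unit cube in dimension $\alpha$, so that $\mu_j\asymp j^{2/\alpha}$. Take $\Gamma=\mathcal L^{-2}$ and $C_t=\sqrt{\rho\Delta t}\,I$, where $\rho\ge2$ is the precision of the observations. Fix $\nu$ and $\Theta$, on which the implied constants may depend. Assume that $n\ge\rho^{\alpha/6}$ and $\nu\mu_n\Delta t\le1$.

All the matrices commute. Mode $j$ has the Hessian eigenvalue

$$\lambda_j=\rho\,\mu_j^{-2}\Delta t\sum_{t=1}^Te^{-2\nu\mu_jt\Delta t}\asymp\rho\,j^{-6/\alpha}.$$

Its contribution $\lambda_j/(1+\lambda_j)$ to $d$ is spread over the steps with weights proportional to $e^{-2\nu\mu_jt\Delta t}$. The mean step is therefore of order $Tj^{-2/\alpha}$, and

$$d\asymp\rho^{\alpha/6},\qquad\frac WT\asymp\sum_{j\le n}\min\{1,\rho j^{-6/\alpha}\}\,j^{-2/\alpha}.$$

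By eigenvalue interlacing, a preconditioner $I+\widehat H$ with $\operatorname{rank}\widehat H=\ell<n/2$ has condition number at least $(1+\lambda_{\ell+1})/(1+\lambda_{n-\ell})$. For large $\rho$, a bounded condition number thus requires $\ell$ of order $d$. The resulting costs, in units of full runs, are as follows.

| Space dimension | Full-window sketch | Algorithm 2 |
|---|---|---|
| 1 | $\Omega(\rho^{1/6})$ | $O(1)$ |
| 2 | $\Omega(\rho^{1/3})$ | $O(\log\rho)$ |
| 3 | $\Omega(\rho^{1/2})$ | $O(\rho^{1/6})$ |

## 6 Conclusion and future work

The number of model steps needed to precondition SC-4DVAR is controlled by the first time moment of the degrees of freedom for signal. A staggered Gaussian sketch attains $O(T+W)$ steps without prior information. For each prescribed profile bounded below by one, no method based on one-step products improves on it by more than a constant in the worst case. Full-window sketches are therefore adequate when much of the information arrives late, and they can be far from optimal when it arrives early.

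**Future work.** We expect that the factor $\varepsilon^{-4}\log^2(2/\varepsilon)$ in Theorem 1 can be reduced to $\varepsilon^{-2}$. Practical choices of the constants, and the cost of the dense linear algebra, call for experiments. It would also be useful to prove lower bounds for a fixed differential equation, and to extend Proposition 8 to specific time integrators.
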